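# Point identification in matching models for the marriage market with exchangeable taste shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what one large market reveals about the match surplus in the separable matching model with transferable utility. Taste shocks are exchangeable across partners, but their distribution is unknown and varies freely with the agent's type. With continuous attributes, a smooth positive match density and known meeting distributions, we prove that the surplus is nonparametrically point identified, up to scale and additive terms, if each attribute is excluded from a known block of the complementarity matrix with rank at least three. This covers all bilinear surpluses of rank at least three and all smooth sums of pairwise interactions of rank at least four. Under further exclusion, smoothness and support conditions, the result extends to discrete attributes such as education. We also show that, with finitely many types and the option to stay single, odds ratios have the sign of complementarities in every market only if choice probabilities are Logit.

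## 1 Introduction

Who marries whom depends on the gains that partners create together. Since Becker (1973), the main objects of interest have been the complementarities between the partners' attributes in this surplus. The standard empirical model writes the surplus as a systematic part plus one taste shock for each partner (Choo and Siow, 2006). With data on one large market, each assumed distribution of the shocks delivers its own systematic surplus (Galichon and Salanié, 2022). Most applications choose the Logit distribution.

Gualdani and Sinha (2023) ask how much survives without that choice. Under several nonparametric restrictions, their bounds on educational complementarities are mostly unbounded. In their simulations, adding types seems to make matters worse. This leaves three questions. Can one market ever point identify the surplus without a parametric distribution? Which features of the Logit estimates can be trusted? Can one at least rely on the sign of the odds ratio, as the matching maximum score estimator does?

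We answer these questions for shocks that are exchangeable across partners. The shocks may be dependent and need not have moments. Their distribution may change arbitrarily with the agent's own type. Transfers are not observed.

We start with the odds ratio. With finitely many types and the option to stay single, the log odds ratio has the sign of the complementarity in every market if and only if choice probabilities are Logit, with a common scale on each side (Proposition 1). The property therefore fails for i.i.d. Normal shocks, and it cannot support a distribution-free method.

We then consider continuous attributes, assuming a smooth positive match density and known distributions from which potential partners are drawn. At each nondegenerate couple, the complementarity matrix is a nonnegative multiple of its Logit value plus an explicit correction of rank at most two. This description is sharp up to closure (Proposition 2). With one attribute, the correction typically absorbs everything. With several attributes, it cannot.

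Our main result turns this into point identification (Theorem 1). Suppose that each attribute is excluded from a known block of the complementarity matrix, and that these blocks have rank at least three on a dense set. Then the whole surplus function is identified up to one scale factor and terms that depend on one partner only. The theorem covers every affinity matrix of rank at least three, and every smooth sum of unknown pairwise interactions of rank at least four. It needs no large support and no genericity condition on the population or the shocks. Rank two is not enough.

Lastly, we draw consequences for empirical work. Under an additional exclusion, smooth choice probabilities and a support condition, complementarities between discrete education levels are identified as well (Theorem 2). For linear specifications that satisfy the exclusions and have rank at least four, the identified sets of finite-type models shrink to a point as types are refined (Proposition 3). For the same specifications, with smooth densities, an explicit estimator is asymptotically normal at the parametric rate (Proposition 4).

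Section 2 discusses earlier work and Section 3 sets out the model. Section 4 contains the identification results, Section 5 their consequences, and Section 6 the conclusions. Proofs are in the Appendix.

## 2 Literature review

Choo and Siow (2006) identify the surplus under Logit shocks. Dupuy and Galichon (2014) extend their model to continuous attributes, building on Dagsvik (1994). Galichon and Salanié (2022) allow any known distribution. Unknown features of the distribution have been handled through parametric restrictions or several markets (Chiappori, Salanié, and Weiss, 2017; Sinha, 2018). Chiappori, Nguyen, and Salanié (2026) survey the field. Recent identification results in inverse optimal transport take the regularisation to be entropic or absent (Dong et al., 2026; Peyré, Poon, and Tron, 2026), which amounts to fixing the shocks.

The closest work is that of Fox (2010, 2018) and Graham (2011, 2013). Fox (2010) identifies ratios of complementarities nonparametrically from a rank-order property: of two ways of pairing the same agents, the one with the larger surplus is more frequent. The matching maximum score estimator rests on this property and is used as a distribution-free check on Logit estimates (for instance, Inoue, Ishihata, and Otani, 2026). Citing Graham, Gualdani and Sinha (2023, Appendix C of the arXiv version) report that i.i.d. shocks identify the sign of the complementarity. Proposition 1 shows that, in the model with singles, neither the property nor this sign identification holds for general i.i.d. shocks. It does not concern the two-type model without singles. Theorem 1 obtains conclusions of the kind sought by Fox (2010) from assumptions on the shocks.

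Our only behavioural input is the one-sided rank-order property of Manski (1975), Goeree, Holt, and Palfrey (2005), and Fox (2007). Lemma A.2 resembles arguments about boundary values of pluriharmonic functions (Bedford and Federbush, 1974), with the form $L^\circ$ below playing the role of the Levi form. We prove it directly.

## 3 The model

There is one market with a continuum of agents of finite total mass. Men have observed types $x\in\mathcal X$ and women have observed types $y\in\mathcal Y$. A couple produces the systematic surplus $\Phi(x,y)$, plus the man's taste shock for type $y$, plus the woman's taste shock for type $x$. A single agent receives his or her shock for the option $0$.

As in Galichon and Salanié (2022) and Dupuy and Galichon (2014), an *equilibrium* is a division $\Phi=U+V$ that clears the market. Each man chooses the best of $\epsilon_0$ and the payoffs $U(x,y)$ plus his shock for $y$. Each woman does the same with $V$. Best options are almost surely unique, and both sides demand the same mass of each kind of couple.

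We use two versions of the model. The first is that of Gualdani and Sinha (2023), with exchangeability added.

**Assumption 1** (*Finite types*). $\mathcal X$ and $\mathcal Y$ are finite, with at least two elements each. A man of type $x$ draws $(\epsilon_y: y\in\mathcal Y\cup\{0\})$ from a distribution $F_x$ that has an everywhere positive density and is invariant under permutations of the coordinates. The same holds for women, with distributions $G_y$.

In this version, $\mu_{xy}$, $\mu_{x0}$ and $\mu_{0y}$ denote the equilibrium masses of couples and singles, and we set $k(x,y)\equiv\mu_{xy}$. The second version replaces Assumption 1 by the next three assumptions.

**Assumption 2** (*Continuous types*). $\mathcal X\subseteq\mathbb R^{d_1}$ and $\mathcal Y\subseteq\mathbb R^{d_2}$ are open boxes, that is, products of possibly unbounded open intervals. They carry known probability measures $\alpha$ and $\beta$ with positive densities, the *meeting distributions*. The populations are $m(x)\alpha(dx)$ and $w(y)\beta(dy)$, with $m,w>0$.

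**Assumption 3** (*Exchangeable shocks*). A man of type $x$ draws $(\epsilon_0,\epsilon_1,\epsilon_2,\dots)$ from a distribution $F_x$, where $\epsilon_n\in[-\infty,\infty)$ for $n\ge1$. Independently, he draws types $Y_1,Y_2,\dots$ i.i.d. from $\beta$. His shock for type $Y_n$ is $\epsilon_n$, and he does not consider other types. Conditional on $(\epsilon_n)_{n\geq 1}$, the shock $\epsilon_0$ has a positive density on $\mathbb R$. The same holds for women, with $G_y$ and $\alpha$.

Because $Y_n$ is independent of all other draws, the choices of men of type $x$ have density $\pi_x(U(x,y))$ with respect to $\beta$, where
$$
\pi_x(u)\equiv\sum_{n\ge1}\Pr\big(u+\epsilon_n>\epsilon_0,\ \ u+\epsilon_n>U(x,Y_l)+\epsilon_l\ \text{ for all } l\ge 1,\ l\neq n\big).
$$
Define $\rho_y$ in the same way for women. Market clearing means that, for all $(x,y)$,
$$
m(x)\,\pi_x(U(x,y))=w(y)\,\rho_y(V(x,y))\equiv k(x,y). \tag{1}
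$$
Thus $k$ is the density of couples with respect to $\alpha\otimes\beta$. We call a function of the form $a(x)+b(y)$ *additive*.

**Assumption 4** (*Smoothness*). The density $k$ is positive and $C^3$. Every surplus function considered is the sum of a $C^3$ function and an additive function.

There are two natural choices of meeting distributions. The uniform distribution on a bounded box is the counterpart of Assumption 1. The observed population distribution corresponds to meeting people at random. Assumption 3 lets the number of acquaintances, the tails of the shocks and their dependence all vary with $x$. It rules out a systematic link between a shock and the type to which it is attached.

The leading example takes $(\epsilon_n/\sigma(x))_{n\ge1}$ to be the points of a Poisson process with intensity $e^{-t}dt$, and $\epsilon_0/\sigma(x)$ to be an independent standard Gumbel variable. Then $\pi_x(u)=e^{u/\sigma(x)}/(1+\int e^{U(x,\cdot)/\sigma(x)}d\beta)$. Let women's shocks have scale $\tau(y)$, and let $k(x,0)$ and $k(0,y)$ be the densities of singles. For any positive functions $\sigma$ and $\tau$, substitution in (1) shows that the data are generated by
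$$
\Phi(x,y)=\sigma(x)\log\frac{k(x,y)}{k(x,0)}+\tau(y)\log\frac{k(x,y)}{k(0,y)}. \tag{2}
$$
Constant scales give the Logit model of Dupuy and Galichon (2014).

## 4 Identification

### 4.1 Data and parameters of interest

The analyst knows the populations and $k$. The complementarity on the *rectangle* formed by $x,x',y,y'$ is
$$
D\Phi\equiv\Phi(x,y)+\Phi(x',y')-\Phi(x,y')-\Phi(x',y).
$$
With continuous types, its local version is the *complementarity matrix* $H\equiv(\partial^2\Phi/\partial x_i\partial y_j)_{i,j}$. Additive terms affect neither object. We write $\tilde H$ for the matrix of another surplus $\tilde\Phi$.

In the continuous model, the identified set $\Theta^*$ collects the surplus functions that generate the data under some shocks satisfying Assumption 3. If $\Phi\in\Theta^*$, then $c\Phi+a(x)+b(y)\in\Theta^*$ for every $c>0$. To see this, multiply all shocks by $c$ and shift the shocks for staying single. Identification up to these transformations is therefore the most one can obtain.

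### 4.2 Two rank-order restrictions

Let $\ell\equiv\log k$. Each side of the market ranks partners by the same observed function.

**Lemma 1** (*Rank order*). Under Assumption 1, or Assumptions 2–4:

(a) There are functions $f,g$ such that $U(x,y)=f(x,\ell(x,y))$ and $V(x,y)=g(y,\ell(x,y))$.

(b) For every rectangle,
$$
\min\{k(x,y),k(x',y')\}\ \ge\ \max\{k(x,y'),k(x',y)\}\quad\Longrightarrow\quad D\Phi\ge0. \tag{3}
$$
A strict inequality on the left gives $D\Phi>0$. If the four values of $k$ are equal, then $D\Phi=0$.

Part (a) says that $\Phi$ is additive on each level set of the match density. The functions $f$ and $g$ are not assumed to be smooth.

The matching maximum score estimator uses a stronger restriction than (3). It compares the products $k(x,y)k(x',y')$ and $k(x,y')k(x',y)$. That restriction turns out to be a parametric assumption.

**Proposition 1** (*Odds ratios and Logit*). Fix distributions satisfying Assumption 1. The following are equivalent.

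(i) For all surpluses, all positive populations and all rectangles, $D\Phi\cdot D\log\mu\ge0$.

(ii) There are $\sigma,\tau>0$ such that all types of men have Logit choice probabilities with scale $\sigma$, and all types of women have Logit choice probabilities with scale $\tau$.

Hence, with i.i.d. Normal shocks, there is a market in which $D\Phi$ and $D\log\mu$ have opposite signs. The same table is generated by i.i.d. Gumbel shocks and a surplus for which the signs agree. The i.i.d. assumption therefore does not always identify the sign of $D\Phi$, even if all agents share one distribution.

The failure can be checked by hand with i.i.d. standard exponential shocks, although these lack full support. Take two types on each side and $U(x,y)=\log\gamma_y$ with $\gamma_y\le1$. By lack of memory, options 1 and 2 are chosen with probabilities $\gamma_1(3-\gamma_2)/6$ and $\gamma_2(3-\gamma_1)/6$. Give type 1 mass 72 and $\gamma=(1,1/2)$. Give type 2 mass 52 and $\gamma=(1/2,3/13)$. Treat women symmetrically. The market clears at
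$$
\mu=\begin{pmatrix}30&12\\12&5\end{pmatrix},\qquad D\log\mu=\log\tfrac{25}{24}>0,\qquad D\Phi=2\log\tfrac{12}{13}<0.
$$
In large samples from this market, maximum score based on swaps between couples selects the wrong sign.

### 4.3 The extent of under-identification

We now turn to continuous types. At a couple $z=(x,y)$, define the observable quantities
$$
p\equiv\nabla_x\ell,\qquad q\equiv\nabla_y\ell,\qquad L\equiv(\partial^2\ell/\partial x_i\partial y_j)_{i,j}.
$$
Under Logit, $H$ is a constant multiple of $L$. For a $d_1\times d_2$ matrix $B$, let $B^\circ$ be the bilinear form $\xi^\top B\zeta$ restricted to $\xi\perp p$ and $\zeta\perp q$. These are the directions in which the match density is flat. By elementary linear algebra,
$$
B^\circ=0\iff B=uq^\top+pv^\top\text{ for some vectors }u,v,\qquad\text{and}\qquad \operatorname{rank}B^\circ\ge\operatorname{rank}B-2. \tag{4}
$$

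**Proposition 2** (*Logit up to rank two*). Let Assumptions 2–4 hold and fix a couple $z$. Consider the matrices
$$
\lambda L+uq^\top+pv^\top,\qquad u\in\mathbb R^{d_1},\ v\in\mathbb R^{d_2}. \tag{5}
$$

(a) Each such matrix with $\lambda>0$ is the complementarity matrix at $z$ of some element of $\Theta^*$.

(b) If $L^\circ\neq0$ at $z$, the complementarity matrix at $z$ of every element of $\Theta^*$ has the form (5) with $\lambda\ge0$.

If men have one attribute and $p\neq0$, part (a) shows that the local complementarity can be anything. This parallels the unbounded sets found by Gualdani and Sinha (2023), who study sorting on education alone. With several attributes, part (b) says that $H^\circ=\lambda L^\circ$. Along flat directions, Logit is correct up to a local scale.

For instance, let $\Phi=\sum_{i=1}^3\phi_i(x_i,y_i)$. Take a couple at which $L^\circ\ne0$ and no component of $p$ or $q$ vanishes. The choice $\xi=(1,-p_1/p_2,0)$ and $\zeta=(1,0,-q_1/q_3)$ gives
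$$
H_{11}=\lambda\Big(L_{11}-\frac{q_1}{q_3}L_{13}-\frac{p_1}{p_2}L_{21}+\frac{p_1q_1}{p_2q_3}L_{23}\Big).
$$
The analogous formulas for $H_{22}$ and $H_{33}$ have the same $\lambda$. Ratios of nonzero complementarities are thus available in closed form.

### 4.4 Adding exclusion restrictions on the surplus

By (2), some restriction on $\Phi$ is needed for point identification. Write the $d\equiv d_1+d_2$ attributes of a couple as $z_1,\dots,z_d$. A *block* of $H$ is the submatrix given by a set of rows and a set of columns.

**Assumption 5** (*Exclusion*). For each $h\in\{1,\dots,d\}$, the analyst specifies a block $H^{[h]}$ that does not depend on $z_h$. We denote by $\mathcal C$ the class of all surplus functions with this property.

**Assumption 6** (*Rank*). For the true surplus, each $H^{[h]}$ has rank at least three on a dense subset of $\mathcal X\times\mathcal Y$.

Only the positions of the blocks are known, not their values. If $\Phi$ is real analytic, Assumption 6 holds as soon as each block has rank at least three at one point. Competing surplus functions need not satisfy it.

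**Theorem 1** (*Point identification*). Under Assumptions 2–6,
$$
\Theta^*\cap\mathcal C=\{c\,\Phi+a(x)+b(y):\ c>0\}.
$$

The theorem covers the following specifications, each with unrestricted additive terms.

1. *Affinity matrices.* Here $\Phi=x^\top Ay$ with $\operatorname{rank}A\ge3$. Every block is the whole matrix. The central parameter of Dupuy and Galichon (2014) is thus identified up to scale without Logit.
2. *One bilinear block.* Three attributes on each side have constant mutual complementarities, given by an unknown nonsingular matrix. All other entries of $H$ are unrestricted.
3. *Pairwise interactions.* Here $\Phi=\sum_{i,j}\phi_{ij}(x_i,y_j)$ with unknown functions $\phi_{ij}$, and $\operatorname{rank}H\ge4$ on a dense set. The block for $x_i$ omits row $i$, and the block for $y_j$ omits column $j$.

The idea of the proof is as follows. Two observationally equivalent surpluses satisfy $\operatorname{rank}(\tilde H-cH)\le2$ for a factor $c$ that may vary across couples. So $c$ is a root of a cubic equation built from any nonsingular $3\times3$ block. If the block excludes $z_h$, the root cannot move with $z_h$. Once $c$ is constant, additivity on level sets and the symmetry of third derivatives force the rank-two correction to vanish.

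**Remark 1** (*Tightness*). Rank three cannot be replaced by rank two. Take $d_1=d_2=2$, unit boxes and $\ell=x_1+y_1$. In (2), set $\sigma=2+\theta_1x_2$ and $\tau=2+\theta_2y_2$. Up to additive terms, every surplus $\theta_1x_2y_1+\theta_2x_1y_2$ with $|\theta_1|,|\theta_2|\le1$ generates the same data.

Nor can the exclusion be dropped for a single attribute. Take $d_1=d_2=4$, unit boxes and $\ell=x^\top y$. For any smooth $\sigma>0$, the surplus $(1+\sigma(x_4))\ell$ lies in $\Theta^*$. Its leading $3\times3$ block is nonsingular and excludes every attribute except $x_4$.

**Remark 2** (*Correlated tastes across groups*). The proof of identification uses the model only through Lemma 1. Suppose that each acquaintance also has one of finitely many group labels, whose joint distribution with the shocks is arbitrary. Suppose that attributes are then drawn independently from known group-specific distributions. Lemma 1 holds within each pair of groups, so $\Phi$ is identified up to scale and additive terms within each pair.

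## 5 Consequences for empirical work

### 5.1 Educational sorting

Let men's types be $(s,x)$ and women's types be $(t,y)$, where $s$ and $t$ range over finite sets of education levels. Assumptions 2–4 now apply to these enlarged type spaces, with positive meeting densities at each education level. Write $\Phi_{st}$, $k_{st}$ and $H_{st}$ for the restrictions to a pair of levels.

**Assumption 7** (*Discrete attributes*).

1. Each $\Phi_{st}$ lies in $\mathcal C$, and one specified entry of $H_{st}$ does not depend on $(s,t)$.
2. The functions $f$ and $g$ of Lemma 1 can be taken to be $C^1$ on open sets containing the values attained by their arguments.
3. Each true $\Phi_{st}$ satisfies Assumption 6, and the common entry is not identically zero.
4. For all $s$ and $t$, $\inf_y k_{st}(x,y)=0$ for every $x$, and $\inf_x k_{st}(x,y)=0$ for every $y$.

By the implicit function theorem, part 2 holds if $m\pi$ and $w\rho$ are $C^1$ in the attributes and the payoff, with a positive derivative in the payoff. Part 4 says that everyone has very unlikely partners at each education level.

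**Theorem 2** (*Education*). Let Assumptions 2–4 and 7 hold. If another structure satisfies Assumptions 2–4, 7.1 and 7.2 and generates the same data, its surplus is $c\,\Phi_{st}(x,y)+a_s(x)+b_t(y)$ for some $c>0$.

All educational cross-differences, which form the supermodular core studied by Gualdani and Sinha (2023), are therefore identified up to one positive factor. Suppose in addition that the common entry, say the complementarity in height, is assumed stable across cohorts. Then the factor is common to all cohorts, and the direction of change of each educational complementarity is identified. The shock distributions may change from one cohort to the next.

### 5.2 Refining the types

The last two results concern linear specifications.

**Assumption 8** (*Linear specification*). Up to additive terms, $\Phi=\Phi_\theta\equiv\sum_r\theta_r\phi_r$ with $|\theta|=1$. The finitely many known functions $\phi_r\in\mathcal C$ are $C^\infty$. Their complementarity matrices $H_r$ are linearly independent as functions on a bounded open box $R$ whose closure lies in $\mathcal X\times\mathcal Y$. The true $H$ has rank at least four on a dense set.

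Let $\mathcal X_n\times\mathcal Y_n$ be finite grids such that every couple is a limit of grid points. Let $\mu^n$ be positive tables on these grids such that $\log\mu^n-\ell\to0$ uniformly on compact sets, after rescaling each table by a constant. Let $\Theta_n$ be the set of unit vectors $\vartheta$ such that $\Phi_\vartheta$, plus an additive function, generates $\mu^n$ under some shocks satisfying Assumption 1.

**Proposition 3** (*Shrinking identified sets*). Under Assumptions 2–6 and 8, every sequence $\vartheta_n\in\Theta_n$ converges to $\theta$.

### 5.3 Estimation

Let $\omega\ge0$ be a $C^\infty$ function that is positive exactly on $R$. Define
$$
P\equiv|p|^2I-pp^\top,\qquad Q\equiv|q|^2I-qq^\top,\qquad S\equiv PLQ,\qquad S_r\equiv PH_rQ.
$$
Using the Frobenius inner product, set
$$
M_{rr'}\equiv\int\omega\,\big(\|S\|^2\langle S_r,S_{r'}\rangle-\langle S,S_r\rangle\langle S,S_{r'}\rangle\big)\,dz.
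$$

Given $n$ i.i.d. couples, estimate their Lebesgue density $\nu$ with a $C^\infty$, compactly supported kernel of order $\varrho>d+4$ and bandwidth $b_n$. Since $\alpha$ and $\beta$ are known, this gives plug-in estimates of $p$, $q$, $L$ and $M$. Let $\hat\theta$ be a unit eigenvector for the smallest eigenvalue of $\hat M$. Choose its sign so that $\sum_r\hat\theta_r\int\omega\langle\hat S,\hat S_r\rangle\,dz\ge0$.

**Proposition 4** (*Parametric rate*). Let Assumptions 2–6 and 8 hold, and let $k$ and the meeting densities be $C^\infty$. Suppose that $\sqrt n\,b_n^{\varrho}\to0$ and $\sqrt n\,b_n^{d+4}/\log n\to\infty$. Then the null space of $M$ is spanned by $\theta$, and $\sqrt n(\hat\theta-\theta)$ converges to a centred Normal distribution.

The estimator requires neither solving for an equilibrium nor estimating the shocks. The result is asymptotic. Since the density has at least eight arguments, finite-sample performance needs separate study.

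## 6 Conclusions

With exchangeable shocks, the information in one market depends on the number of attributes on which agents sort. With one attribute, local complementarities are typically unrestricted, and odds ratios need not reveal their sign. With exclusion restrictions of rank three, the surplus is point identified up to scale and additive terms, whatever the exchangeable distribution.

The results have limits. They require exchangeability, which Gualdani and Sinha (2023) deliberately avoid, and known meeting distributions. They do not identify additive terms, so they say nothing about the marital college premium. We also leave open whether rank three suffices for general pairwise interactions.

## References

Becker, G.S. (1973): "A Theory of Marriage: Part I," *Journal of Political Economy*, 81(4).

Bedford, E., and P. Federbush (1974): "Pluriharmonic Boundary Values," *Tôhoku Mathematical Journal*, 26.

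Chiappori, P.-A., D.L. Nguyen, and B. Salanié (2026): "The Econometrics of Matching with Transferable Utility: A Progress Report," arXiv:2604.16127.

Chiappori, P.-A., B. Salanié, and Y. Weiss (2017): "Partner Choice, Investment in Children, and the Marital College Premium," *American Economic Review*, 107(8).

Choo, E., and A. Siow (2006): "Who Marries Whom and Why," *Journal of Political Economy*, 114(1).

Dagsvik, J.K. (1994): "Discrete and Continuous Choice, Max-Stable Processes, and Independence from Irrelevant Attributes," *Econometrica*, 62(5).

Dong, H., J. Li, Y. Gong, R. Li, and Y. Liu (2026): "Sinkhorn Linearization and the Spectral Proxy," arXiv:2608.13201.

Dupuy, A., and A. Galichon (2014): "Personality Traits and the Marriage Market," *Journal of Political Economy*, 122(6).

Fox, J.T. (2007): "Semiparametric Estimation of Multinomial Discrete-Choice Models Using a Subset of Choices," *RAND Journal of Economics*, 38(4).

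Fox, J.T. (2010): "Identification in Matching Games," *Quantitative Economics*, 1(2).

Fox, J.T. (2018): "Estimating Matching Games with Transfers," *Quantitative Economics*, 9(1).

Galichon, A., and B. Salanié (2022): "Cupid's Invisible Hand: Social Surplus and Identification in Matching Models," *Review of Economic Studies*, 89(5).

Goeree, J.K., C.A. Holt, and T.R. Palfrey (2005): "Regular Quantal Response Equilibrium," *Experimental Economics*, 8(4).

Graham, B. (2011): "Econometric Methods for the Analysis of Assignment Problems in the Presence of Complementarity and Social Spillovers," *Handbook of Social Economics*, 1B.

Graham, B. (2013): Errata to Graham (2011), unpublished.

Gualdani, C., and S. Sinha (2023): "Partial Identification in Matching Models for the Marriage Market," *Journal of Political Economy*, 131(5); arXiv:1902.05610.

Hotz, V.J., and R.A. Miller (1993): "Conditional Choice Probabilities and the Estimation of Dynamic Models," *Review of Economic Studies*, 60(3).

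Inoue, C., Y. Ishihata, and S. Otani (2026): "Marital Sorting on Pre-Marital Preferences for Household Behavior," arXiv:2603.25372.

Manski, C.F. (1975): "Maximum Score Estimation of the Stochastic Utility Model of Choice," *Journal of Econometrics*, 3(3).

Newey, W.K. (1994): "Kernel Estimation of Partial Means and a General Variance Estimator," *Econometric Theory*, 10(2).

Norets, A., and S. Takahashi (2013): "On the Surjectivity of the Mapping between Utilities and Choice Probabilities," *Quantitative Economics*, 4(1).

Peyré, G., C. Poon, and O. Tron (2026): "Second-Order Geometry of Optimal Transport: Cost Identifiability and Stability," arXiv:2604.22670.

Sinha, S. (2018): "Identification in One-to-One Matching Models with Nonparametric Unobservables," TSE Working Paper 18-897.

## Appendix A. Two auxiliary lemmas

Call a couple *regular* if $p\neq0$, $q\neq0$ and $L^\circ\neq0$. Regular couples form an open set. When $B^\circ=0$, the vectors in (4) can be taken to be
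$$
u=Bq/|q|^2,\qquad v=(B-uq^\top)^\top p/|p|^2, \tag{A.1}
$$
with $u=0$ if $q=0$, and $v=0$ if $p=0$.

**Lemma A.1** (*Proportionality*). Suppose that $D\tilde\Phi\ge0$ on every rectangle for which the left side of (3) holds strictly. At any couple where $L^\circ\neq0$, we have $\tilde H^\circ=\tilde\lambda L^\circ$ for some $\tilde\lambda\ge0$.

*Proof.* Take $\xi\perp p$ and $\zeta\perp q$ with $\xi^\top L\zeta>0$. For signs $i,j\in\{-1,1\}$, Taylor's formula gives
$$
\ell(x+it\xi,\ y+jt\zeta)=\ell(x,y)+Ct^2+ij\,t^2\,\xi^\top L\zeta+o(t^2),
$$
where $C$ does not depend on the signs. For small $t$, the two corners with $i=j$ have strictly higher density than the other two. Hence $0\le D\tilde\Phi=4t^2\xi^\top\tilde H\zeta+o(t^2)$. We have shown that $L^\circ(\xi,\zeta)>0$ implies $\tilde H^\circ(\xi,\zeta)\ge0$.

Fix $\xi$ with $L^\circ(\xi,\cdot)\neq0$. The linear functional $\tilde H^\circ(\xi,\cdot)$ is nonnegative on the half-space where $L^\circ(\xi,\cdot)>0$. It therefore equals $\lambda_1(\xi)L^\circ(\xi,\cdot)$ for some $\lambda_1(\xi)\ge0$. Likewise, $\tilde H^\circ(\cdot,\zeta)=\lambda_2(\zeta)L^\circ(\cdot,\zeta)$ when $L^\circ(\cdot,\zeta)\ne0$. Thus $\lambda_1(\xi)=\lambda_2(\zeta)$ whenever $L^\circ(\xi,\zeta)\neq0$.

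Any two admissible $\xi$ share such a $\zeta$, since a vector space is not a union of two hyperplanes. So $\lambda_1$ is constant. The admissible $\xi$ are dense in $p^\perp$, and the claim follows. ∎

**Lemma A.2** (*Rigidity*). Let $O$ be an open set of regular couples. Let $\Psi\in C^3(O)$ have complementarity matrix $B$, with $B^\circ=0$ on $O$. Suppose that one of the following holds on $O$:

(a) $\Psi=f(x,\ell)+g(y,\ell)$ for some functions $f$ and $g$, with no regularity assumed;

(b) $\operatorname{rank}L^\circ\ge2$.

Then $B=0$ on $O$. In case (a), moreover, for $(x,y)\in O$ and $\kappa=\ell(x,y)$,
$$
\nabla_xf(x,\kappa)=\nabla_x\Psi(x,y),\qquad\nabla_yg(y,\kappa)=\nabla_y\Psi(x,y). \tag{A.2}
$$

*Proof.* Steps 1 and 2 show in case (a) that $B=\chi\,pq^\top$ for a scalar function $\chi$. Step 3 shows the same in case (b). Step 4 shows that $\chi=0$. We use the symmetry of third derivatives: for constant vectors $\xi_1,\xi_2,\zeta$,
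$$
\partial_{\xi_2}(\xi_1^\top B\zeta)=\partial_{\xi_1}(\xi_2^\top B\zeta), \tag{A.3}
$$
where $\partial_\xi$ is the derivative in $x$ along $\xi$.

**Step 1.** We show that $f$ and $g$ are smooth at a fixed level. Fix $(x_0,y_0)\in O$ and $\kappa=\ell(x_0,y_0)$, and drop $\kappa$ from the arguments of $f$ and $g$.

Choose $\xi\perp p$ and $\zeta\perp q$ with $\xi^\top L\zeta\neq0$ at this couple. Move from $x_0$ with velocity $\xi$ along a curve in $\{x:\ell(x,y_0)=\kappa\}$. Along it, $q(x,y_0)^\top\zeta$ starts at zero and has nonzero derivative. So there is a nearby $x_1$ on the curve such that $q(x_0,y_0)$ and $q(x_1,y_0)$ are linearly independent.

By the implicit function theorem, there is a $C^3$ map $y(\cdot)$ near $x_0$ with $y(x_0)=y_0$ and $\ell(x,y(x))=\ell(x_1,y(x))=\kappa$. Then
$$
f(x)=f(x_1)+\Psi(x,y(x))-\Psi(x_1,y(x)),
$$
so $f$ is $C^3$ near $x_0$. Since $p\neq0$, there is also a $C^3$ map $x(\cdot)$ with $x(y_0)=x_0$ and $\ell(x(y),y)=\kappa$. Hence $g(y)=\Psi(x(y),y)-f(x(y))$ is $C^3$ near $y_0$.

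**Step 2.** Near $(x_0,y_0)$, the function $\Psi-f-g$ vanishes on the hypersurface $\Sigma\equiv\{\ell=\kappa\}$. Its gradient on $\Sigma$ therefore equals $\Lambda\cdot(p,q)$ for a $C^1$ function $\Lambda$ on $\Sigma$.

At a point of $\Sigma$, the vector $(0,\zeta)$ is tangent to $\Sigma$ whenever $\zeta\perp q$. Differentiating $\nabla_x\Psi-\nabla f=\Lambda p$ along this vector gives
$$
B\zeta=\Lambda L\zeta+(\partial_{(0,\zeta)}\Lambda)\,p.
$$
Multiplying by $\xi\perp p$ yields $B^\circ=\Lambda L^\circ$. Thus $\Lambda=0$ on $\Sigma$ near $(x_0,y_0)$, which proves (A.2).

The display now gives $B\zeta=0$ for all $\zeta\perp q$. Symmetrically, $B^\top\xi=0$ for all $\xi\perp p$. Hence $B=\chi\,pq^\top$ at $(x_0,y_0)$, which was an arbitrary point of $O$.

**Step 3.** In case (b), write $B=uq^\top+pv^\top$ with $u,v\in C^1$, using (A.1). At a given couple, take $\xi_1,\xi_2\perp p$ and $\zeta\perp q$. Then
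$$
\partial_{\xi_2}(\xi_1^\top B\zeta)=(u^\top\xi_1)\,\xi_2^\top L\zeta+(\xi_1^\top\nabla_x^2\ell\;\xi_2)(v^\top\zeta).
$$
The last term is symmetric in $\xi_1$ and $\xi_2$. By (A.3),
$$
(u^\top\xi_1)L^\circ(\xi_2,\cdot)=(u^\top\xi_2)L^\circ(\xi_1,\cdot).
$$
If $u^\top\xi_1\neq0$ for some $\xi_1\perp p$, then $L^\circ$ has rank at most one, a contradiction. So $u$ is a multiple of $p$. Symmetrically, $v$ is a multiple of $q$. Hence $B=\chi\,pq^\top$.

**Step 4.** The function $\chi=p^\top Bq/(|p|^2|q|^2)$ is $C^1$. At a given couple, let $\xi_1$ be the value of $p$, and take $\xi_2\perp p$ and $\zeta\perp q$ with $\xi_2^\top L\zeta\neq0$.

The left side of (A.3) equals $\chi|p|^2\,\xi_2^\top L\zeta$. The right side is a first derivative of $\chi\,(p^\top\xi_2)(q^\top\zeta)$. It is zero because two of the factors vanish at this couple. Hence $\chi=0$. ∎

## Appendix B. Proofs

### B.1 Proof of Lemma 1

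We first show that $U(x,y)-U(x,y')$ has the sign of $k(x,y)-k(x,y')$.

Under Assumption 1, equal payoffs give equal probabilities by exchangeability. Suppose that $U(x,y)>U(x,y')$. Swapping $\epsilon_y$ and $\epsilon_{y'}$ maps the event that $y'$ is chosen into the event that $y$ is chosen. The image misses a nonempty open subset of the latter event, on which the two shocks are large and nearly equal. So $y$ is strictly more likely.

Under Assumptions 2–4, each term in $\pi_x$ is nondecreasing. Let $0<\pi_x(u)<\infty$ and $u'>u$. For some $n$, with positive probability, $u+\epsilon_n$ is finite and exceeds the payoffs from all other acquaintances. Given this event, $\epsilon_0$ lies in $[u+\epsilon_n,u'+\epsilon_n)$ with positive probability. So $\pi_x(u')>\pi_x(u)$, and the claim follows from (1).

The same argument applies to $V$. Equal densities thus imply equal payoffs, which proves (a). Part (b) follows from
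$$
\begin{aligned}
D\Phi={}&[U(x,y)-U(x,y')]+[U(x',y')-U(x',y)]\\
&+[V(x,y)-V(x',y)]+[V(x',y')-V(x,y')].
\end{aligned}\tag{B.1}
$$
∎

### B.2 Proof of Proposition 1

Under (ii), $D\Phi=(\sigma+\tau)D\log\mu$, which gives (i). We prove the converse in steps.

**Step 0.** For shocks with a positive density, the map from payoffs (with option 0 normalised to zero) to choice probabilities is a continuous bijection onto the interior of the simplex (Hotz and Miller, 1993; Norets and Takahashi, 2013). By invariance of domain, it is a homeomorphism.

Hence every positive table, including singles, is the equilibrium of some market. In that market, $U(x,\cdot)$ is a continuous function of row $x$ alone, homogeneous of degree zero. The same holds for $V(\cdot,y)$ and column $y$.

**Step 1.** If $D\log\mu=0$, perturbing $\mu_{xy}$ in both directions and using (i) gives $D\Phi=0$. Any positive row $x$ can be completed to a table with $D\log\mu=0$.

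Now change the entries of row $x$ outside columns $y$ and $y'$, including $\mu_{x0}$. The odds ratio and the last three brackets of (B.1) are unchanged. So the first bracket is unchanged too. By homogeneity,
$$
U(x,y)-U(x,y')=\psi_x(\mu_{xy}/\mu_{xy'})
$$
for a continuous function $\psi_x$.

**Step 2.** By exchangeability, the same $\psi_x$ applies to every ordered pair of distinct options in $\mathcal Y\cup\{0\}$. There are at least three options, so $\psi_x(rr')=\psi_x(r)+\psi_x(r')$ for all $r,r'>0$. Thus $\psi_x=\sigma_x\log$, and $\sigma_x>0$ by the first claim of B.1. Men of type $x$ therefore have Logit probabilities with scale $\sigma_x$. Likewise, women of type $y$ have Logit probabilities with some scale $\tau_y$.

**Step 3.** On tables with $D\log\mu=0$, (B.1) becomes
$$
0=(\sigma_x-\sigma_{x'})\log\frac{\mu_{xy}}{\mu_{xy'}}+(\tau_y-\tau_{y'})\log\frac{\mu_{xy}}{\mu_{x'y}}.
$$
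The two logarithms can be chosen freely. Hence $\sigma_x=\sigma_{x'}$ and $\tau_y=\tau_{y'}$. ∎

### B.3 Proof of Proposition 2

Up to additive terms, the surplus (2) equals $(\sigma+\tau)\ell$. Its complementarity matrix is
$$
(\sigma+\tau)L+\nabla\sigma\,q^\top+p\,\nabla\tau^\top.
$$
There are smooth positive functions with $\sigma+\tau=\lambda$, $\nabla\sigma=u$ and $\nabla\tau=v$ at $z$. This proves (a). Part (b) follows from Lemmas 1 and A.1 and from (4). ∎

### B.4 Proof of Theorem 1

The inclusion $\supseteq$ was shown in Section 4.1. Let $\tilde\Phi\in\Theta^*\cap\mathcal C$. Subtracting additive terms and absorbing them in $f$ and $g$, we may take $\Phi$ and $\tilde\Phi$ to be $C^3$.

Step 1 shows that regular couples are dense. Step 2 shows that the relative scale of the two surpluses is locally constant. Step 3 removes the rank-two correction. Step 4 makes the result global.

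**Step 1.** By Assumption 6, the set on which all blocks have rank at least three is open and dense. Let $\Omega$ be the set of regular couples in it. Then $\Omega$ is open, and we claim that it is dense.

If not, there is a nonempty open set $O$ that contains no regular couple and on which $\operatorname{rank}H\ge3$. Shrinking $O$, we may assume that each of $p$ and $q$ vanishes either everywhere or nowhere on $O$. If one of them vanishes everywhere, then $L=0$. Otherwise $L^\circ=0$. In both cases, (A.1) gives $L=uq^\top+pv^\top$ with $u$ and $v$ continuous on $O$.

Fix $(x,y)\in O$, $\xi\perp p$ and $\zeta\perp q$. There are $C^1$ curves $x(s)$ and $y(t)$, starting at $x$ and $y$ with velocities $\xi$ and $\zeta$, such that
$$
\ell(x(s),y)=\ell(x,y(t))=\ell(x,y).
$$
They come from the implicit function theorem if the relevant gradient is nonzero, and are straight lines otherwise. The function $W(s,t)\equiv\ell(x(s),y(t))$ satisfies
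$$
W_{st}=(u^\top\dot x)\,W_t+(v^\top\dot y)\,W_s,\qquad W_s(s,0)=0,\qquad W_t(0,t)=0.
$$
Let $N$ be the maximum of $|W_s|+|W_t|$ on $[0,\delta]^2$. Integrating the equation in each variable gives $N\le C\delta N$, with $C$ independent of small $\delta$. So $N=0$ for small $\delta$, and $W$ is constant on the square.

The four corners of the rectangle formed by $x,x(s),y,y(t)$ thus have equal density. By Lemma 1, $D\Phi=0$ on this rectangle. Dividing by $st$ and letting $s,t\to0$ gives $\xi^\top H\zeta=0$. Hence $H^\circ=0$, and $\operatorname{rank}H\le2$ by (4). This contradiction proves the claim.

**Step 2.** On $\Omega$, Lemma A.1 gives $H^\circ=\lambda L^\circ$ and $\tilde H^\circ=\tilde\lambda L^\circ$. By (4), $H^\circ\neq0$, so $\lambda>0$. Hence $\tilde H^\circ=cH^\circ$ for a continuous function $c\ge0$ on $\Omega$. By (4) again,
$$
\operatorname{rank}(\tilde H-cH)\le2\quad\text{on }\Omega.
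$$

Fix $z\in\Omega$ and an attribute $h$. Choose a nonsingular $3\times3$ submatrix $A$ of $H^{[h]}(z)$, and let $\tilde A$ be the corresponding submatrix of $\tilde H(z)$. By Assumption 5, neither matrix changes when $z_h$ alone varies.

Along a short segment in that direction, $c$ is therefore a root of the fixed polynomial $r\mapsto\det(\tilde A-rA)$. This polynomial has degree three, so it has finitely many roots. Being continuous, $c$ is constant on the segment. All partial derivatives of $c$ thus vanish on $\Omega$, and $c$ is locally constant.

**Step 3.** Take a ball in $\Omega$ on which $c$ is constant, and let $\Psi\equiv\tilde\Phi-c\Phi$. Its complementarity matrix satisfies $B^\circ=0$. By Lemma 1(a), applied to both structures, $\Psi$ satisfies condition (a) of Lemma A.2. Hence $\tilde H=cH$ on $\Omega$.

**Step 4.** Take $z,z'\in\Omega$. For $h=0,\dots,d$, let $z^{(h)}$ take its first $h$ coordinates from $z'$ and the others from $z$. Each map $(z,z')\mapsto z^{(h)}$ is continuous and open. So the pairs for which all the $z^{(h)}$ lie in $\Omega$ form an open dense set. Since $c$ is locally constant, we can perturb $(z,z')$ into this set without changing $c(z)$ or $c(z')$.

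The points $z^{(h-1)}$ and $z^{(h)}$ differ only in attribute $h$. The blocks $\tilde H^{[h]}$ and $H^{[h]}\neq0$ are the same at both points, so $c(z^{(h-1)})=c(z^{(h)})$. Therefore $c(z)=c(z')$.

Thus $c$ is one constant, and $\tilde H=cH$ everywhere by continuity. On a box, this means that $\tilde\Phi-c\Phi$ is additive.

Finally, the proof of Lemma A.1 exhibits, near any regular couple, a rectangle on which the left side of (3) is strict. There $D\tilde\Phi>0$ by Lemma 1, so $c>0$. ∎

The proofs of Propositions 3 and 4 use the following variant, in which $\tilde\Phi$ need not belong to $\Theta^*$.

**Lemma B.1.** Let Assumptions 2–6 hold, with $\operatorname{rank}H\ge4$ on a dense set. Let $R\subseteq\mathcal X\times\mathcal Y$ be an open box and let $\tilde\Phi\in\mathcal C$. If $\tilde H^\circ$ is a real multiple of $L^\circ$ at every regular couple in $R$, then $\tilde H=cH$ on $R$ for a real constant $c$.

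*Proof.* Replace $\Omega$ by its intersection with $R$ and with $\{\operatorname{rank}H\ge4\}$. On this set, $\operatorname{rank}L^\circ=\operatorname{rank}H^\circ\ge2$ by (4). Repeat Steps 2–4, omitting the claims about the sign of $c$ and using condition (b) of Lemma A.2 in Step 3. ∎

### B.5 Proof of Theorem 2

**Step 1.** The conclusions of Lemma 1 hold for each pair $(s,t)$. So the argument of B.4 shows that $\tilde\Phi_{st}-c_{st}\Phi_{st}$ is additive in $(x,y)$ for some $c_{st}>0$. The common entry in Assumptions 7.1 and 7.3 forces all the $c_{st}$ to equal one number $c$. By Lemma 1(a) and Assumption 7.2,
$$
\tilde\Phi_{st}-c\Phi_{st}=a_{st}(x)+b_{st}(y)=f_s(x,\ell_{st})+g_t(y,\ell_{st}),
$$
where all functions are $C^1$.

Apply (A.2) to the zero function, written as $(f_s-a_{st})+(g_t-b_{st})$. At every regular couple, with $\kappa=\ell_{st}(x,y)$, this gives
$$
\nabla_xf_s(x,\kappa)=\nabla a_{st}(x),\qquad\nabla_yg_t(y,\kappa)=\nabla b_{st}(y). \tag{B.2}
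$$
Regular couples are dense, so (B.2) holds at all couples by continuity.

**Step 2.** Fix $(s,x)$. By Assumption 7.4 and the intermediate value theorem, every sufficiently low $\kappa$ is a value of $\ell_{st}(x,\cdot)$ for every $t$. By (B.2), $\nabla a_{st}(x)$ does not depend on $t$. Likewise, $\nabla b_{st}(y)$ does not depend on $s$. Therefore
$$
\tilde\Phi_{st}-c\Phi_{st}=a_s(x)+b_t(y)+\delta_{st}
$$
for some constants $\delta_{st}$. Absorb $a_s$ and $b_t$ into $f_s$ and $g_t$. Then $f_s(x,\ell_{st})+g_t(y,\ell_{st})=\delta_{st}$. Moreover, $\nabla_yg_t(y,\kappa)=0$ whenever $\kappa$ is a value of some $\ell_{st}(\cdot,y)$.

**Step 3.** Fix $(x_0,y_0)$ and $\kappa<\min_{s,t}\ell_{st}(x_0,y_0)$. For each $(s,t)$, follow a segment from $y_0$ towards a point where $\ell_{st}(x_0,\cdot)<\kappa$. Stop at the first point $y_{st}$ where $\ell_{st}(x_0,y_{st})=\kappa$.

Every $y$ on the stopped segment has $\ell_{st}(x_0,y)\ge\kappa$. By Assumption 7.4, $\kappa$ is then a value of $\ell_{st}(\cdot,y)$. So $g_t(\cdot,\kappa)$ is constant on the segment, and
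$$
\delta_{st}=f_s(x_0,\kappa)+g_t(y_{st},\kappa)=f_s(x_0,\kappa)+g_t(y_0,\kappa).
$$
Thus $\delta_{st}$ is a function of $s$ plus a function of $t$, which can be absorbed in $a_s$ and $b_t$. ∎

### B.6 Proof of Proposition 3

By compactness of the sphere, it suffices to show that any subsequential limit $\vartheta$ equals $\theta$. Take a rectangle on which the left side of (3) is strict for $k$, and approximate it by grid rectangles. For large $n$, these satisfy the same inequality for $\mu^n$. Lemma 1 gives $D\Phi_{\vartheta_n}\ge0$ on them, so $D\Phi_\vartheta\ge0$ on the limiting rectangle.

By Lemmas A.1 and B.1, $\sum_r\vartheta_rH_r=c\sum_r\theta_rH_r$ on $R$, and Lemma A.1 also gives $c\ge0$. Linear independence yields $\vartheta=c\theta$. Both are unit vectors, so $c=1$. ∎

### B.7 Proof of Proposition 4

**Step 1.** Write $S_\vartheta\equiv\sum_r\vartheta_rS_r$. Then
$$
\vartheta^\top M\vartheta=\int\omega\,\big(\|S\|^2\|S_\vartheta\|^2-\langle S,S_\vartheta\rangle^2\big)\,dz\ge0.
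$$
The integrand is continuous, and $S\neq0$ exactly at regular couples. So the integral vanishes if and only if $S_\vartheta$ is a multiple of $S$ at every regular couple in $R$.

By Lemma A.1, this holds for $\theta$. By Lemma B.1 and linear independence, it holds only for multiples of $\theta$. Hence zero is a simple eigenvalue of $M$, and it is the smallest. Also, $\int\omega\langle S,S_\theta\rangle\,dz>0$ because $\lambda>0$ on $\Omega$. The sign rule therefore selects $\theta$ in the limit.

**Step 2.** The standard uniform bound for derivatives of kernel estimators (Newey, 1994, Lemma B.3) is
$$
\|\hat\nu-\nu\|_{C^2(\bar R)}=O_p\Big(b_n^{\varrho}+\sqrt{\log n/(n\,b_n^{d+4})}\Big).
$$
Under our bandwidth conditions, this is $o_p(n^{-1/4})$.

The density $\nu$ is bounded away from zero on $\bar R$. The integrand of $M$ is $\omega$ times a smooth function of $z$, $\nu$ and the first two derivatives of $\nu$. A Taylor expansion followed by integration by parts gives
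$$
\hat M-M=\int\Gamma(z)\,(\hat\nu-\nu)(z)\,dz+o_p(n^{-1/2}),
$$
where $\Gamma$ is a smooth matrix function with compact support. There are no boundary terms, because $\omega$ is smooth and supported in $\bar R$.

**Step 3.** Convolving $\Gamma$ with the kernel changes it by $O(b_n^\varrho)=o(n^{-1/2})$, uniformly. Denoting the sampled couples by $Z_i$, we obtain
$$
\hat M-M=\frac1n\sum_{i=1}^n\big(\Gamma(Z_i)-E\,\Gamma(Z_i)\big)+o_p(n^{-1/2}).
$$
The unit eigenvector of a simple eigenvalue is locally a smooth function of the matrix. With $M^+$ the Moore–Penrose inverse, the delta method gives
$$
\sqrt n(\hat\theta-\theta)=-M^+\sqrt n\,(\hat M-M)\,\theta+o_p(1).
$$
By the central limit theorem, the limit is centred Normal with variance $\operatorname{Var}(M^+\Gamma(Z_1)\theta)$. ∎
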